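# The Exact Dimension of Training Attractors at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large learning rates, stochastic gradient descent (SGD) can move forever on a random attractor. The dimension of this attractor has been proposed as a replacement for the parameter count in generalization bounds. It is estimated from Hessians by a formula of Kaplan–Yorke type, which was known only as an upper bound. We prove an equality. Let the loss be analytic, and draw each step size from an interval, however short. For every *regular* stationary law with nonzero top Lyapunov exponent, the distribution of the weights on the random attractor has exactly the Kaplan–Yorke dimension. The update maps may be non-invertible and may have singular Jacobians. For a generic loss, every bounded run either has vanishing gradients on average or equidistributes to a regular law. We also give regularity results for two-layer networks of any width and for general analytic architectures, and we construct open sets of datasets on which training a tanh network produces an attractor of non-integer dimension.

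## 1 Introduction

Gradient descent on neural networks commonly drives the top Hessian eigenvalue to the stability threshold $2/\eta$ and then oscillates (Cohen et al., 2021). Tuci, Korkmaz, Şimşekli and Birdal (2026) study this *edge of stability* through the random attractor of the optimizer. They build a *sharpness dimension* from the singular values of $I-\eta\nabla^2L$, show that it bounds the box dimension of the attractor, and derive a generalization bound.

Their result is one-sided. It would hold even if the attractor were always a single point, so it does not show that Hessians measure the geometry of the trained weights. This leaves the question on which the approach rests:

*What is the dimension of the attractor that training reaches, and do the Hessians determine it?*

This is the Kaplan–Yorke conjecture for SGD. Ledrappier and Young (1988) proved the conjecture for random diffeomorphisms with sufficiently rich noise, but their theorem does not apply here. The Jacobian of an update is singular wherever a Hessian eigenvalue equals $1/\eta$, a level that the sharpness passes on its way to $2/\eta$. The update can therefore fold distant weights onto each other, which might destroy dimension. Moreover, for a fixed network and dataset, the updates form a very small family of maps.

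We overcome both obstacles with one scalar source of continuous randomness, an arbitrarily small jitter of the step size. No noise is added to the weights or the gradients.

**Contributions.**

- **Exact dimension.** We prove the Kaplan–Yorke formula for regular stationary laws of SGD and of full-batch gradient descent (Theorem 4.4). We assume neither invertibility nor bounded distortion, and only the top exponent must be nonzero.
- **A spectral test.** Regularity of a weight can be certified from Hessian eigenvectors and the gradients of Hessian eigenvalues (Proposition 4.3).
- **All initializations.** We classify the long-run behavior of every bounded run. For generic losses no regularity hypothesis remains (Theorem 4.5).
- **Neural networks.** We verify regularity of weights for networks (Theorem 5.1) and prove that their attractors can be fractal (Theorem 5.2).

## 2 Related Work

**Dimension and generalization.** Fractal dimensions enter the bounds of Şimşekli et al. (2020), Birdal et al. (2021), Dupuis et al. (2024) and Tuci et al. (2025). Camuto et al. (2021) and Park et al. (2022) relate generalization to the dimension of stationary measures of contractive SGD. The closest work is Tuci et al. (2026), whose upper bound allows expansion but assumes non-singular Jacobians and bounded distortion on the attractor. We know of no earlier general dimension formula for chaotic training.

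**SGD as a dynamical system.** Stationary laws of SGD are well understood for strongly convex losses (Dieuleveut et al., 2020) and separable losses (Shirokoff and Zaleski, 2024). Chemnitz and Engel (2025) characterize stable minima by a Lyapunov exponent. Chaos has been established in particular models, for instance by Kong and Tao (2020). The gradient of the sharpness, which appears in our test, drives the self-stabilization mechanism of Damian et al. (2023).

**The Kaplan–Yorke formula.** The conjecture is due to Kaplan and Yorke (1979). Upper bounds go back to Douady and Oesterlé (1980) and Ledrappier (1981), and our upper bound follows their method. The closest equalities are those of Ledrappier and Young (1988) and of Shu (2010), who treats non-invertible maps without critical points using a modified Lyapunov dimension.

Our lower bound does not use their entropy theory. It is an energy estimate in the spirit of Falconer (1988), applied to the two-point motion (Baxendale and Stroock, 1988). From control theory we borrow the Lie-algebraic accessibility argument (Jakubczyk and Sontag, 1990) and the idea of universal nonsingular controls (Sontag and Wirth, 1998).

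## 3 Preliminaries

**Learning setup.** Fix a dataset and a finite family $\mathcal B$ of minibatches. For full-batch descent, $\mathcal B$ has one element. Throughout, each minibatch loss $L_B:\mathbb R^d\to\mathbb R$ is real analytic, with gradient $g_B$ and Hessian $H_B$. For $\eta\in\mathbb R$ put $F_{B,\eta}(w)=w-\eta g_B(w)$. We study
$$w_{t+1}=F_{\omega_t}(w_t),\qquad \omega_t=(B_t,\eta_t)\ \text{ i.i.d. uniform on }\mathcal B\times\mathcal I. \tag{1}$$
Here $\mathcal I\subset(0,\infty)$ is any compact interval of positive length. The Jacobian at time $t$ is $J_t=I-\eta_tH_{B_t}(w_t)$.

**Stationary laws.** By a *stationary law* we mean an ergodic stationary probability measure $\pi$ of (1) with compact support $K$. Every update with $\eta\in\mathcal I$ maps $K$ into itself. The law $\pi$ defines an ergodic two-sided run $(\omega_t,w_t)_{t\in\mathbb Z}$ with $w_t\sim\pi$, in which future noise is independent of the past (Arnold, 1998).

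**Random attractors.** The *sample measure* is
$$\mu_\omega=\operatorname{Law}(w_0\mid\omega)=\lim_{t\to\infty}(F_{\omega_{-1}}\circ\cdots\circ F_{\omega_{-t}})_*\pi .$$
It describes an ensemble of runs that start from independent draws of $\pi$ in the remote past and then share their minibatches and step sizes. If a pullback attractor $\mathcal A(\omega)$ exists, it attracts $K$, so $\mu_\omega(\mathcal A(\omega))=1$. Thus $\mu_\omega$ is the distribution of the trained weights on the attractor.

A measure $\mu$ has *exact dimension* $D$ if $\ln\mu(\mathbb B(w,r))/\ln r\to D$ as $r\to0$ for $\mu$-almost every $w$, where $\mathbb B(w,r)$ is the Euclidean ball.

## 4 Theoretical Results

**Sharpness over many steps.** Write $\|M\|_j=\sigma_1(M)\cdots\sigma_j(M)$ for the product of the $j$ largest singular values.

**Definition 4.1 (Kaplan–Yorke dimension).** For a stationary law $\pi$, let $\Lambda(0)=0$ and
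$$\Lambda(j)=\inf_{t\ge1}\frac1t\,\mathbb E\ln\|J_{t-1}\cdots J_0\|_j=\chi_1+\dots+\chi_j ,$$
where $\chi_1\ge\dots\ge\chi_d$ are the Lyapunov exponents. Interpolate $\Lambda$ linearly between integers and set
$$D(\pi)=\max\{s\in[0,d]:\Lambda(s)\ge0\}.$$

The sharpness dimension $\dim_{\rm S}\mathcal A$ of Tuci et al. (2026) follows the same rule, with $\chi_k$ replaced by the one-step, worst-case quantity $\lambda_k=\mathbb E\sup_{w\in\mathcal A(\omega)}\ln\sigma_k(DF_{\omega_0}(w))$.

**Regularity.** For a word $\mathbf B\in\mathcal B^k$ and $\boldsymbol\eta\in\mathbb R^k$, let $F_{\mathbf B,\boldsymbol\eta}$ be the composition of the $k$ corresponding updates.

**Definition 4.2 (Regular weights and laws).** A weight $w$ is *regular* if, for some word $\mathbf B$, the map
$$\boldsymbol\eta\mapsto\big(F_{\mathbf B,\boldsymbol\eta}(w),\,DF_{\mathbf B,\boldsymbol\eta}(w)\big)\in\mathbb R^d\times\mathbb R^{d\times d} \tag{2}$$
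is a submersion at some point. Let $\Sigma$ be the set of non-regular weights. A stationary law is *regular* if $\pi(\Sigma)<1$.

The set $\Sigma$ is the common zero set of a family of analytic functions, namely the maximal minors of the derivatives of (2). So if a single weight is regular, $\Sigma$ is a closed Lebesgue-null set.

Call $(B,\alpha,u)$ an *active mode* at $w$ if $\alpha$ is a simple eigenvalue of $H_B(w)$, with unit eigenvector $u$, and $\langle u,g_B(w)\rangle\ne0$. The eigenvalue is then smooth near $w$, with gradient $\nabla\alpha=D^3L_B(w)[u,u,\cdot]$.

**Proposition 4.3 (Spectral test).** *Suppose the matrices $u\,\nabla\alpha^\top$ of the active modes at $w$ have no common invariant subspace other than $0$ and $\mathbb R^d$, and one of them has nonzero trace. Then $w$ is regular.*

**Dimension of the attractor.** We can now state the main result.

**Theorem 4.4 (Kaplan–Yorke formula for SGD).** *Let $\pi$ be a regular stationary law of (1). Then $\pi$ has a Lebesgue density and its exponents are finite. If $\chi_1\neq0$, then for almost every $\omega$,*
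$$\lim_{r\to0}\frac{\ln\mu_\omega(\mathbb B(w,r))}{\ln r}=D(\pi)\qquad\text{for }\mu_\omega\text{-almost every }w .$$
*If $\Lambda(d)>0$, then $\mu_\omega$ almost surely has a Lebesgue density.*

*Proof sketch.* Take two runs that share their noise and end within distance $r$. Suppose they were last apart about $t$ steps earlier. At that time the pair had to lie in a set of volume about $r^se^{-t\Lambda(s)}$. A few preceding step sizes spread the pair over $\mathbb R^{2d}$, unless it is near an exceptional invariant set $Z$.

The key point is that a pair about to be folded together is never near $Z$. Otherwise two distinct weights would collide for a whole interval of step sizes. Updates are affine in $\eta$, so they would also collide at $\eta=0$, which is absurd.

Summing over $t$ bounds the probability of ending within distance $r$ by $O(r^s)$ whenever $\Lambda(s)>0$, on a set of runs of probability close to one. The full proof is in Appendix B.3. ∎

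Some hypothesis on $\pi$ is necessary. A point mass at an unstable critical point has dimension $0$, although $D(\pi)\geq1$. For generic losses, critical points turn out to be the only non-regular laws.

**Theorem 4.5 (Fate of a run).** *Start (1) at any $w_0$. Almost surely, one of the following holds.*

1. *The run is unbounded.*
2. *The run is bounded and $\frac1T\sum_{t<T}\operatorname{dist}(w_t,\Sigma)\to0$.*
3. *The measures $\frac1T\sum_{t<T}\delta_{w_t}$ converge weakly to a regular stationary law. There are at most countably many such laws.*

*Moreover, for any analytic losses $L_B$ and Lebesgue-almost every polynomial $U$ of degree at most $8d+3$, the losses $L_B+U$ have the following property. Every non-regular stationary law is a point mass at a common critical point, and in case 2 we have $\frac1T\sum_{t<T}\max_B\|g_B(w_t)\|\to0$.*

**Consequences for generalization bounds.** Covering bounds such as those of Dupuis et al. (2024) and Tuci et al. (2026) pay for the box dimension of a set containing the trained weights. Theorem 4.4 identifies the best possible value of this term.

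**Corollary 4.6.** *Let $\pi$ be regular with $\chi_1\ne0$. Almost surely:*

- *(a) Every set of positive $\mu_\omega$-measure has Hausdorff dimension at least $D(\pi)$. There are sets of measure arbitrarily close to one with box dimension $D(\pi)$.*
- *(b) If the pullback attractor exists and $\dim_{\rm S}\mathcal A$ is defined, then $D(\pi)\le\dim_{\rm H}\mathcal A(\omega)$ and $D(\pi)\le\dim_{\rm S}\mathcal A$.*
- *(c) The dimension of $\mu_\omega$ is less than $d$ if and only if $\mathbb E\ln|\det(I-\eta_0H_{B_0}(w_0))|<0$.*

*Proof.* Part (a) follows from Theorem 4.4 by the mass distribution principle and Egorov's theorem. For (b), $w_0\in\mathcal A(\omega)$, so (a) applies and $\Lambda(j)\le\mathbb E\ln\|J_0\|_j\le\lambda_1+\dots+\lambda_j$. For (c), $\Lambda(d)=\mathbb E\ln|\det J_0|$. ∎

In case 3 of Theorem 4.5, the closure of the run contains the support of $\pi$, which has positive volume. The infinite trajectory therefore has box dimension $d$. The lower-dimensional structure appears only after conditioning on the noise.

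## 5 Results for Neural Networks

Let $f(w,x)$ be an analytic model with inputs $x\in\mathbb R^p$. Let $\mathcal B$ consist of all subsets of size $b$ of $n$ samples, and let
$$L_B(w)=\frac1{2b}\sum_{i\in B}\big(f(w,x_i)-y_i\big)^2+\frac\beta2\|w\|^2,\qquad\beta\ge0 .$$
"Almost every dataset" refers to Lebesgue measure on $\mathbb R^{n(p+1)}$. A weight is *identifiable* if the vectors $\nabla_wf(w,x)$, $x\in\mathbb R^p$, span $\mathbb R^d$.

**Theorem 5.1 (Regularity for networks).**

- *(a) Let $f(w,x)=\sum_{j=1}^ma_j\rho(\langle v_j,x\rangle)$ with both layers trained, where $\rho$ is analytic, not linear, and $\rho(0)=0$. If $n\ge p+b-1$, then for every width $m$ and almost every dataset, $\Sigma$ is a closed null set.*
- *(b) Let $f$ be any analytic model with $f(\cdot,0)=0$. If $b<n$ and $n\ge(d+1)(2d+1)$, then for almost every dataset, every identifiable weight is regular.*

Part (a) covers tanh, GELU and SiLU activations and allows $d=m(p+1)$ to be arbitrarily larger than $n$. Part (b) applies to bias-free networks of any depth. Theorem 4.4 then holds for every stationary law that is not confined to the exceptional set. The next result shows that fractal attractors do occur.

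**Theorem 5.2 (Fractal attractors).** *Consider the two-layer tanh network of any width $m$, with $p=7$ and $\beta=1$. There are $n$, $b$, an interval $\mathcal I$, and nonempty open sets of datasets and of initial weights with the following property. For almost every such dataset and every such initial weight, the run almost surely equidistributes to a regular law $\pi$ whose sample measures have exact dimension*
$$m<D(\pi)<m+1 .$$

## 6 Conclusion

With an arbitrarily small jitter of the step size, the Hessians along a run determine the dimension of the trained weights on the attractor, for every regular law with $\chi_1\neq0$. The sharpness dimension is a one-step upper estimate of this exact value.

**Limitations & future work.** We do not treat an exactly constant step size, the case $\chi_1=0$, or non-analytic activations such as ReLU. For overparameterized networks we show that $\Sigma$ is small, but we do not classify the laws that it carries, such as those with merged neurons. The datasets of Theorem 5.2 are constructed for the purpose and have $n>d$. Finally, we determine the dimension term of fractal generalization bounds and do not estimate their mutual information term.

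# Appendix

Appendix A states the standard results that we use. Appendix B contains the proofs.

## A Theoretical Background

### A.1 Analytic geometry

Call a set or function *tame* if it is globally subanalytic, that is, definable by a first-order formula from polynomials and analytic functions restricted to compact boxes. Fact (A1) follows from Frisch (1967). For the others see van den Dries and Miller (1996).

- **(A1)** A decreasing sequence of sets, each the common zero set of a family of analytic functions on $\mathbb R^k$, is eventually constant on every compact box.
- **(A2)** (Łojasiewicz.) If $f,g$ are continuous tame functions on a compact tame set and $f=0$ implies $g=0$, then $|f|\ge c|g|^N$ for some $c>0$ and $N\ge1$.
- **(A3)** Tame maps and closures do not increase the dimension of a tame set. If a tame map has fibers of dimension at most $k$, the dimension of its domain exceeds that of its image by at most $k$. The zero set of a nonzero analytic function has positive codimension.
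- **(A4)** In a tame family of sets, the number of isolated points is uniformly bounded.

### A.2 Lyapunov exponents and local dimension

- **(A5)** (Oseledets–Pesin reduction; Katok and Hasselblatt, 1995, Theorem S.2.10.) Let $(J_t)_{t\in\mathbb Z}$ be stationary and ergodic with $\mathbb E\ln^+\|J_0^{\pm1}\|<\infty$. For each $\varepsilon>0$ there are stationary invertible matrices $P_t$, with $\ln\|P_t^{\pm1}\|=o(|t|)$ almost surely, such that $P_{t+1}J_tP_t^{-1}$ is block diagonal. There is one block for each distinct exponent $\chi$, and its singular values lie in $[e^{\chi-\varepsilon},e^{\chi+\varepsilon}]$.
- **(A6)** (Mattila, 1995; Falconer, 1997.) Let $\nu\le\mu$ be finite Borel measures on $\mathbb R^d$. Then $\nu(\mathbb B(w,r))/\mu(\mathbb B(w,r))$ has a positive limit as $r\to0$, $\nu$-a.e. If $\liminf_{r\to0}r^{-d}\nu(\mathbb B(w,r))<\infty$ holds $\nu$-a.e., then $\nu$ has a density. At $\mu$-almost every point of a set $E$, the upper local dimension of $\mu$ is at most the upper box dimension of $E$.

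## B Omitted Proofs

### B.1 Regular laws

Put $\Delta(w)=\min\{1,\operatorname{dist}(w,\Sigma)\}$, and let $\mathsf P$ be the Markov kernel of (1).

**Lemma B.1.** *Let $\pi$ be a regular stationary law. Then:*

1. *$\pi(\Sigma)=0$, and $\ln\Delta(w_{-t})=o(t)$ almost surely.*
2. *There are an open set $O$ with $\pi(O)>0$, a ball $O'$, an integer $k$ and $c>0$ such that $\mathsf P^k(w,\cdot)\ge c\operatorname{Leb}|_{O'}$ for all $w\in O$.*
3. *$\pi$ has a density, and $\mathbb E|\ln\sigma_i(J_0)|<\infty$ for all $i$.*

*Proof.* (1) If $F_{B,\eta}(w)$ is regular and $DF_{B,\eta}(w)$ is invertible, then $w$ is regular: prefix this step to a word that works for $F_{B,\eta}(w)$. So $w\in\Sigma$ implies $F_{B,\eta}(w)\in\Sigma$ for all but finitely many $\eta$, and hence for all $\eta$ since $\Sigma$ is closed. Ergodicity gives $\pi(\Sigma)=0$.

This invariance also gives $\Delta(w_{t+1})\le C\Delta(w_t)$. The increments of $\ln\Delta(w_t)$ are therefore stationary and bounded above. By Birkhoff's theorem, $t^{-1}\ln\Delta(w_{-t})$ converges almost surely in the extended reals. By stationarity it tends to $0$ in probability, so the limit is $0$.

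(2) Take a regular $w\in K$. By analyticity, some map $\boldsymbol\eta\mapsto F_{\mathbf B,\boldsymbol\eta}(w)$ is a submersion at an interior point of $\mathcal I^k$. The inverse function theorem with parameters gives the claim on a neighborhood $O$ of $w$.

(3) By (2), the absolutely continuous part of $\pi$ is nonzero. Since $\det DF_{B,\eta}(w)\ne0$ for almost every $(w,\eta)$, the kernel preserves absolute continuity. That part is therefore stationary, and it equals $\pi$ by ergodicity. The last claim holds because $\int_{\mathcal I}\big|\ln|1-\eta\alpha|\big|\,d\eta$ is locally bounded in $\alpha$. ∎

### B.2 Pairs of runs

Fix a regular law with support $K$, and a compact box $K_0$ containing the $1$-neighborhood of $K$. Let updates act on a pair $z=(w,w')$ by acting on both entries.

Let $Z\subset\mathbb R^{2d}$ be the set of pairs $z$ such that, for every word $\mathbf B$, the map $\boldsymbol\eta\mapsto F_{\mathbf B,\boldsymbol\eta}(z)$ is nowhere a submersion. This set is closed and contains the diagonal. Prefixing a step shows that $F_{B,\eta}(Z)\subset Z$ for all real $\eta$. Hence
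$$\operatorname{dist}(F_{B,\eta}(z),Z)\le C\operatorname{dist}(z,Z)\qquad(z\in K^2,\ \eta\in\mathcal I). \tag{3}$$

Since $F_{B,0}$ is the identity, inserting letters into a word preserves the existence of a submersive point. Apply (A1) to the words that list all of $\mathcal B$ more and more times. We obtain one word $\mathbf B^*$, of length $k$, that works for every $w\in K_0\setminus\Sigma$ and every $z\in K_0^2\setminus Z$. The same argument shows that $\Sigma$ and $Z$ are tame in every box, because by analyticity it suffices to test step sizes in $[0,1]$.

The first lemma controls folding.

**Lemma B.2 (Colliding pairs avoid $Z$).** *There are $c_1>0$ and $N_1\geq 1$ with the following property. Let $w,w'\in K$, let $F=F_{B,\eta}$ with $\eta\in\mathcal I$, and put $a=c_1\Delta(F(w))^{N_1}$. If $\|F(w)-F(w')\|\le a$, then*
$$\operatorname{dist}\big((w,w'),Z\big)\ge\min\{a,\ \|w-w'\|/2\}.$$

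*Proof.* For $v\in K_0$, let $\tau(v)$ be the maximum over $\boldsymbol\eta\in[0,1]^k$ of the $(d+d^2)$-th singular value of the derivative of (2), for the word $\mathbf B^*$ and the weight $v$. It vanishes only on $\Sigma$, so (A2) gives $\tau\ge c\Delta^{N_1}$.

For distinct $v,v'\in K_0$ put $e=(v'-v)/\|v'-v\|$, and abbreviate $F^*=F_{\mathbf B^*,\boldsymbol\eta}$. The $\boldsymbol\eta$-derivatives of
$$\Big(F^*(v),\ \frac{F^*(v')-F^*(v)}{\|v'-v\|}\Big)\qquad\text{and}\qquad\big(F^*(v),\ DF^*(v)e\big)$$
differ by $O(\|v'-v\|)$. At the maximizing $\boldsymbol\eta$, the second derivative maps the unit ball onto a set containing the ball of radius $\tau(v)$. So the first is surjective when $\|v'-v\|$ is small compared with $\tau(v)$. Thus, for some $c_0>0$,
$$0<\|v-v'\|<c_0\Delta(v)^{N_1}\quad\Longrightarrow\quad(v,v')\notin Z. \tag{4}$$

Now let $(v,v')\in Z$ be at distance less than $a$ from $(w,w')$. For all $\eta'$ near $\eta$, both $F_{B,\eta'}(v)$ and $F_{B,\eta'}(v')$ lie within $Ca$ of $F(w)$. If $c_1$ is small, they lie in $K_0$, and $\Delta\ge\Delta(F(w))/2$ at both, so their distance is below the threshold in (4). They form a pair in $Z$, so they coincide.

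The affine function $\eta'\mapsto F_{B,\eta'}(v)-F_{B,\eta'}(v')$ thus vanishes on an interval. Its value at $\eta'=0$ gives $v=v'$. Hence $(v,v')$ is at distance at least $\|w-w'\|/2$ from $(w,w')$. ∎

The second lemma finds a set of step sizes that spreads all pairs at once.

**Lemma B.3 (Spreading).** *There are an integer $q$, a set $\mathcal Q\subset(\mathcal B\times\mathcal I)^q$ of positive probability, and constants $C,N_2$ with the following property. Start a pair at any $z_0\in K^2$, let $z_q$ be its position after $q$ common steps, and put*
$$\psi=\operatorname{dist}(z_q,Z)\,\big|\det(\partial z_q/\partial z_0)\big| .$$
*Then for every $\delta>0$ and every Borel set $E\subset\mathbb R^{2d}$,*
$$\mathbb P\big((\omega_0,\dots,\omega_{q-1})\in\mathcal Q,\ \psi\ge\delta,\ z_q\in E\big)\le C\delta^{-N_2}\operatorname{Leb}(E).$$

*Proof.* Use the word made of $2d+1$ copies of $\mathbf B^*$, so that $q=(2d+1)k$. Let $X$ be the set of $(z_0,\boldsymbol\eta)\in K_0^2\times\mathcal I^q$ for which $z_0,\dots,z_q$ stay in $K_0^2$. It is compact and tame, and it contains $K^2\times\mathcal I^q$. Let $\Phi$ be the largest absolute value of a $2d\times2d$ minor of $\partial z_q/\partial\boldsymbol\eta$, and let $Y=\{\Phi=0,\ \psi\ne0\}\subset X$.

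At a point of $Y$, all one-step Jacobians are invertible, and no $z_t$ lies in the forward invariant set $Z$. Since $\Phi=0$, the endpoint of each of the $2d+1$ blocks fails to be a submersive function of that block's step sizes at this point. Given $z_0$ and the earlier blocks, this confines those $k$ step sizes to the zero set of a nonzero analytic function. By (A3),
$$\dim Y\le2d+(2d+1)(k-1)=q-1 .$$
So some closed cube $Q\subset\mathcal I^q$ misses the projection of $Y$. Let $\mathcal Q$ consist of our word with step sizes in $Q$. On the compact set $X\cap(K_0^2\times Q)$, (A2) gives $\Phi\ge c\psi^{N_2}$.

Fix $z_0$, and split the event according to which minor attains $\Phi$. Freeze the other $q-2d$ step sizes. The remaining map to $\mathbb R^{2d}$ has Jacobian at least $c\delta^{N_2}$ on the event. By (A4), every point has a bounded number of preimages with nonzero Jacobian. The area formula and Fubini's theorem finish the proof. ∎

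### B.3 Proof of Theorem 4.4

Lemma B.1 gives the density of $\pi$ and the finiteness of the exponents. Steps 1–4 prove the lower bound, and Step 5 proves the upper bound. Write $D=D(\pi)$.

**Step 1: Typical runs.** Fix $s\in(0,d]$ with $\Lambda(s)>0$. Take $\varepsilon\in(0,1)$ smaller than a third of every gap between distinct exponents, and let $P_t$ be given by (A5). For $A\ge1$ put $\bar t=t+\lceil\varepsilon t+A\rceil$ and $S_t=\sum_{u=1}^t\big|\ln|\det J_{-u}|\big|$. Let $G_A$ be the event that, for all $t\ge0$:

- **(G1)** $\|P_{-t}^{\pm1}\|\le Ae^{\varepsilon t}$ and $c_1\Delta(w_{-t})^{N_1}\ge A^{-1}e^{-\varepsilon t}$.
- **(G2)** $|S_t-t\,\mathbb ES_1|\le A+\varepsilon t$.
- **(G3)** $(\omega_{-u-q},\dots,\omega_{-u-1})\in\mathcal Q$ for some $u$ with $t<u\le\bar t-q$.

By (A5), Lemma B.1, Birkhoff's theorem and the Borel–Cantelli lemma, $\mathbb P(G_A)\uparrow1$ as $A\to\infty$.

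Below, $C$ denotes constants independent of $\varepsilon$ and $A$, while $c_A$ and $C_A$ may depend on both. None depends on $t$ or $r$. By (G2), $S_{\bar t}-S_t\le C_A+C\varepsilon t$. So on $G_A$,
$$|\det(J_{-u-1}\cdots J_{-u'})|\ge c_Ae^{-C\varepsilon t}\qquad(t\le u<u'\le\bar t). \tag{5}$$

**Step 2: Volume of a tube.** Put $\delta_u=\delta_0e^{-2\varepsilon u}$, with $\delta_0\le1/A$ to be chosen, and let $r\le\delta_0$. Given $w_{-t}$ and the subsequent noise, let $V_t$ be the set of $w'_{-t}\in K$ whose run under the same noise satisfies
$$\|w'_{-u}-w_{-u}\|<\delta_u\quad(0\le u\le t),\qquad\|w'_0-w_0\|<r .$$
We claim that on $G_A$,
$$\operatorname{Leb}(V_t)\le C_A\,r^se^{-t(\Lambda(s)-3d\varepsilon)}. \tag{6}$$

It suffices to prove (6) with $s$ replaced by an integer $j$ such that $j\in\{0,d\}$ or $\chi_j>\chi_{j+1}$. Indeed, $\Lambda$ is affine between consecutive such integers, so a weighted geometric mean gives the general case. The case $j=0$ is trivial.

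At time $-u$ use the coordinates $(\xi,\xi')=P_{-u}(w'_{-u}-w_{-u})\in\mathbb R^j\times\mathbb R^{d-j}$, where $\xi$ corresponds to the top $j$ exponents. On the ball $\mathbb B(w_{-u},\delta_u)$, the derivative of the update in these coordinates is within $CA^2\delta_0$ of the block diagonal matrix of (A5).

Choose $\delta_0$ so small that every such perturbed matrix has two properties. First, it maps nonzero vectors of the cone $\{\|\xi'\|\le\|\xi\|\}$ to nonzero vectors of the cone. Second, on every $j$-plane in the cone, the induced map of $\xi$-coordinates has determinant at least $e^{\Lambda(j)-2d\varepsilon}$ in absolute value.

Fix the initial $\xi'$, and consider the map from the initial $\xi$ to the final $\xi$ on this slice of $V_t$. The difference of two runs in the tube evolves by averages of derivatives along segments, and these averages are again such perturbed matrices. So the difference stays nonzero and in the cone, and the map is injective. Its Jacobian is at least $e^{t(\Lambda(j)-2d\varepsilon)}$, and its image lies in a ball of radius $Ar$. The slice therefore has volume at most $C_Ar^je^{-t(\Lambda(j)-2d\varepsilon)}$.

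Finally, integrate over $\|\xi'\|\le Ae^{\varepsilon t}\delta_t\le1$. Returning to the original coordinates costs a factor of at most $(Ae^{\varepsilon t})^d$. This proves (6).

**Step 3: Pulling the tube back.** For $t<u\le\bar t$, let $E_{t,u}$ be the set of pairs $z_{-u}\in K^2$ whose forward runs satisfy three conditions:

- $w'_{-t}\in V_t$;
- the tube $V_t$ around $w_{-t}$ obeys (6);
- $|\det(\partial w'_{-t}/\partial w'_{-u})|$ obeys the bound in (5).

This set depends only on $\omega_{-u},\dots,\omega_{-1}$. By (A4), each point has at most $C$ preimages in $K$ with nonzero Jacobian under one update, hence at most $C^{u-t}$ under $u-t$ updates. Since $u-t\le\varepsilon t+A+1$, the area formula in $w'_{-u}$ and integration over $w_{-u}\in K$ give
$$\operatorname{Leb}(E_{t,u})\le C_A\,r^se^{-t(\Lambda(s)-C\varepsilon)}. \tag{7}$$

**Step 4: Two runs.** Fix a large integer $\tau$ and put $T=\bar\tau$. Take two copies $w,w'$ of the stationary run that are conditionally independent given $\omega_{-T},\dots,\omega_{-1}$. They share these $T$ steps. The pair $z_{-T}$ has law $\pi\otimes\pi$ and is independent of the shared noise.

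Suppose that both copies satisfy $G_A$ and that $\|w_0-w_0'\|<r$. Let $t\le\tau$ be the largest integer such that $\|w_{-u}-w'_{-u}\|<\delta_u$ for all $0\le u\le t$.

If $t=\tau$, then $z_{-T}\in E_{\tau,T}$. For small $\varepsilon$, the volume of this set tends to $0$ as $\tau\to\infty$, uniformly in the noise, by (7). Since $\pi\otimes\pi$ has a density, this case has probability $o(1)$.

If $t<\tau$, the runs are at least $\delta_{t+1}$ apart at time $-t-1$ and less than $\delta_t$ apart at time $-t$. By (G1) and Lemma B.2,
$$\operatorname{dist}(z_{-t-1},Z)\ge\delta_{t+1}/2 .$$
Take $u$ from (G3). Then $z_{-u}\in E_{t,u}$. By (3), and by (5) for both copies, the block of steps from $-u-q$ to $-u$ has $\psi\ge c_Ae^{-C\varepsilon t}$.

For fixed $t$ and $u$, the noise in this block is independent of $z_{-u-q}$ and of the set $E_{t,u}$. Lemma B.3 and (7) therefore bound the probability of these events by $C_Ar^se^{-t(\Lambda(s)-C\varepsilon)}$. Choose $\varepsilon$ so that $C\varepsilon<\Lambda(s)$. Summing over $t$ and over the at most $\varepsilon t+A+1$ values of $u$ gives
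$$\mathbb P\big(\text{both copies satisfy }G_A,\ \|w_0-w'_0\|<r\big)\le C_Ar^s+o(1). \tag{8}$$

Let $\nu_T=\mathbb P(G_A,\ w_0\in\cdot\mid\omega_{-T},\dots,\omega_{-1})$. The left side of (8) is the expected $\nu_T\otimes\nu_T$-measure of the open set $\{\|w-w'\|<r\}$. By martingale convergence, $\nu_T$ almost surely converges weakly to
$$\mu^A_\omega=\mathbb P\big(G_A,\ w_0\in\cdot\mid(\omega_t)_{t<0}\big)\le\mu_\omega .$$
The portmanteau theorem and Fatou's lemma give
$$\mathbb E\int\mu_\omega^A(\mathbb B(w,r))\,d\mu^A_\omega(w)\le C_Ar^s. \tag{9}$$

Apply Markov's inequality and the Borel–Cantelli lemma along $r=2^{-i}$. The lower local dimension of $\mu^A_\omega$ is then at least $s$ almost everywhere. By (A6), the same holds for $\mu_\omega$ at $\mu^A_\omega$-almost every point. Since $\mu^A_\omega\uparrow\mu_\omega$, it holds $\mu_\omega$-almost everywhere.

If $\chi_1>0$, concavity gives $\Lambda>0$ on $(0,D)$, so the lower local dimension is at least $D$. If $\chi_1<0$, then $D=0$ and there is nothing to prove. If $\Lambda(d)>0$, take $s=d$. Then (9), Fatou's lemma and (A6) show that each $\mu_\omega^A$, and hence $\mu_\omega$, has a density.

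**Step 5: Upper bound.** We may assume $D<d$. Put $\gamma=-\chi_{\lfloor D\rfloor+1}>0$, so that $\sum_i(\chi_i+\gamma)_+=\gamma D$. To a block of $\ell$ steps with Jacobian $M$, assign the integer
$$h=\Big\lceil\sum_i\ln^+\big(e^{\gamma\ell}\sigma_i(M)\big)\Big\rceil\in[0,C\ell].$$
Along the stationary run, Oseledets' theorem and bounded convergence give $h/\ell\to\gamma D$ in $L^1$.

There is $r_\ell>0$ with the following property. Suppose a subset of $K$ has diameter at most $r\le r_\ell$ and contains a point whose block has value $h$. By Taylor's theorem, its image lies within $e^{-\gamma\ell}r$ of an ellipsoid with semi-axes $r\sigma_i(M)$. It is therefore covered by $C_de^h$ sets of diameter $e^{-\gamma\ell}r$.

Fix $\varepsilon>0$. Consider the runs that start in $K$ at time $-N\ell$ and whose $N$ block values sum to at most $N\ell\gamma(D+\varepsilon)$. Let $W_N(\omega)$ be the set of their positions at time $0$. There are at most $(C\ell+1)^N$ sequences of values. Iterating the covering for each sequence, we cover $W_N$ by
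$$C_\ell\,\big((C\ell+1)C_d\big)^Ne^{N\ell\gamma(D+\varepsilon)}$$
sets of diameter $r_\ell e^{-N\ell\gamma}$. For large $\ell$, each set $\bigcap_{N\ge N_0}W_N$ thus has upper box dimension at most $D+2\varepsilon$.

By Birkhoff's theorem for the $\ell$-th power of the shift, the average block value of the stationary run converges to a conditional expectation of $h$. For large $\ell$, this limit is less than $\ell\gamma(D+\varepsilon)$ with probability at least $1-\varepsilon$. On that event $w_0$ lies in one of the sets above, and by (A6) the upper local dimension of $\mu_\omega$ at $w_0$ is at most $D+2\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### B.4 Proof of Proposition 4.3

Let $\mathfrak g$ be the Lie algebra generated by the Krylov vector fields $H_B^kg_B$, for $B\in\mathcal B$ and $k\ge0$.

**Lemma B.4.** *If the jets $(X(w),DX(w))$, $X\in\mathfrak g$, span $\mathbb R^d\times\mathbb R^{d\times d}$, then $w$ is regular.*

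*Proof.* Lift maps and vector fields by
$$\hat F(w,M)=(F(w),DF(w)M),\qquad\hat X(w,M)=(X(w),DX(w)M).$$
Lifting preserves brackets. For small $\eta$ we have $\partial_\eta\hat F_{B,\eta}=D\hat F_{B,\eta}\,\hat X_{B,\eta}$, where
$$X_{B,\eta}=-(I-\eta H_B)^{-1}g_B=-\sum_{k\ge0}\eta^kH_B^kg_B .$$
Choose a word for which (2) attains the largest possible rank $R$. By analyticity, this rank is attained at points $\boldsymbol\eta$ arbitrarily close to $0$. Near such a point, the image of (2) is an $R$-dimensional manifold $\mathcal M$ close to $(w,I)$.

Appending a step cannot increase the rank, and $D\hat F_{B,\eta}$ is invertible for small $\eta$. So $\hat X_{B,\eta}$ is tangent to $\mathcal M$ for all small $\eta$. Hence so are its Taylor coefficients and all their brackets. These span the whole space near $(w,I)$, so $R=d+d^2$. ∎

**Lemma B.5.** *If a Lie algebra $\mathfrak h\subset\mathbb R^{d\times d}$ acts irreducibly and contains a rank-one matrix with nonzero trace, then $\mathfrak h=\mathbb R^{d\times d}$.*

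*Proof.* Normalize the matrix to $P=u\nu^\top$ with $\nu^\top u=1$. For $M\in\mathfrak h$, the matrices $MP$ and $PM$ are linear combinations of $P$, $[P,M]$ and $[P,[P,M]]$, so they lie in $\mathfrak h$. Thus $v\nu^\top\in\mathfrak h$ for every $v\in\mathfrak hu$.

The identity $[M,v\nu^\top]u=Mv-(\nu^\top Mu)v$ shows that $\mathfrak hu$ is invariant, so it equals $\mathbb R^d$. Transposing the argument gives $u\xi^\top\in\mathfrak h$ for all $\xi$. Finally, $[v\nu^\top,u\xi^\top]=v\xi^\top-(\xi^\top v)P$, so $\mathfrak h$ contains every rank-one matrix. ∎

*Proof of Proposition 4.3.* Take an active mode $(B,\alpha,u)$ and a polynomial $Q$ with double zeros at all other eigenvalues of $H_B(w)$. Eigenvalues of symmetric matrices are Lipschitz in the matrix. So, up to an error $O(\|w'-w\|^2)$ at nearby points $w'$, the field $Q(H_B)g_B\in\mathfrak g$ equals $Q(\alpha)\langle g_B,u\rangle u$, with $\alpha$ and $u$ continued smoothly.

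Choosing $Q(\alpha)=1$ gives a field whose value at $w$ is a nonzero multiple of $u$. Choosing $Q(\alpha)=0$ and $Q'(\alpha)=1$ gives a field that vanishes at $w$ and has derivative $\langle g_B,u\rangle\,u\nabla\alpha^\top$ there.

The vectors $u$ span a nonzero invariant subspace, hence all of $\mathbb R^d$. The derivatives at $w$ of the fields in $\mathfrak g$ that vanish at $w$ form a Lie algebra, which is $\mathbb R^{d\times d}$ by Lemma B.5. Now apply Lemma B.4. ∎

**A sufficient condition.** Suppose the eigenvectors $u_c$ of some active modes form a basis of a subspace $E$ that contains each $\nabla\alpha_c$. Suppose also that the matrix
$$\Gamma_{ce}=\langle\nabla\alpha_c,u_e\rangle=D^3L_B[u_c,u_c,u_e] \tag{10}$$
is invertible and has no zero entry. Then every common invariant subspace is orthogonal to $E$ or contains $E$. Indeed, the $\nabla\alpha_c$ span $E$. An invariant subspace that is not orthogonal to $E$ therefore contains some $u_c$, and then all of them. The traces $\Gamma_{cc}$ are nonzero, so the test is passed if $E=\mathbb R^d$.

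### B.5 Proof of Theorem 4.5

**Step 1: The three cases.** Distinct regular laws are mutually singular and have densities, so there are at most countably many. By the martingale law of large numbers, almost surely on bounded runs, every limit point of the empirical measures is stationary (Breiman, 1960). If all limit points are carried by $\Sigma$, case 2 holds.

Otherwise, by ergodic decomposition, some limit point dominates a positive multiple of a regular law $\pi$. The run then visits the set $O$ of Lemma B.1 infinitely often. Let $\theta(w)$ be the probability that the run from $w$ equidistributes to $\pi$. By Birkhoff's theorem, $\theta=1$ holds $\pi$-a.e. Since $\pi\ge c\,\pi(O)\operatorname{Leb}|_{O'}$, it holds almost everywhere on $O'$. Hence $\theta\ge c\operatorname{Leb}(O')>0$ on $O$. By Lévy's zero–one law, $\theta(w_t)$ converges to the indicator of equidistribution to $\pi$. So case 3 holds.

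**Step 2: Generic losses.** Fix a batch $B$. Call a third-order jet of a loss *good* if all $d$ modes are active and (10) is invertible without zero entries. For a fixed Hessian, the entries of (10) are linearly independent functionals of the third derivative. The bad jets therefore form a semialgebraic null set, which has positive codimension.

Fix $w$ and $v\ne0$. By Hermite interpolation, polynomials $U$ of degree at most $8d+3$ realize arbitrary third-order jets at the $2d+1$ points $w+iv$, $0\le i\le2d$. So the polynomials for which $L_B+U$ is bad at all these points form a set of codimension at least $2d+1$. The pair $(w,v)$ has $2d$ parameters. By (A3), applied in countably many boxes, $\Sigma$ contains no line for almost every $U$.

Let $\nu$ be a stationary measure carried by $\Sigma$. For $\nu$-almost every $w$ and every batch, $w-\eta g_B(w)\in\Sigma$ for almost all $\eta\in\mathcal I$. By analyticity this holds for all real $\eta$, so $g_B(w)=0$. Thus $\nu$ is carried by common critical points, which every update fixes. Both remaining claims follow. ∎

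### B.6 Proof of Theorem 5.1

**Part (a).** The minors of the derivative of (2) are analytic in the dataset. It therefore suffices to find one dataset with one regular weight.

Let $x_1,\dots,x_p$ be the standard basis, with labels $-1/\varepsilon$, and let all other inputs be zero. Let $B_i$ consist of sample $i$ and $b-1$ zero inputs. Up to an additive constant,
$$b\varepsilon L_{B_i}=f_i+\frac\varepsilon2\big(f_i^2+b\beta\|w\|^2\big),\qquad f_i=\sum_j\varphi(a_j,v_{ji}),\qquad\varphi(a,z)=a\rho(z).$$
Let $E_i$ be the $2m$-dimensional space of the coordinates $(a_j,v_{ji})_j$. The Hessian of this function preserves $E_i$, equals $\varepsilon b\beta I$ on $E_i^\perp$, and depends only on the coordinates in $E_i$. We take $v_{ji}=z_j$ for all $i$, so that one computation serves all $p$ batches.

*One neuron.* Pick $z$ with $\rho(z)\rho'(z)\rho''(z)\ne0$. At $(0,z)$, the Hessian of $\varphi$ has eigenvalues $\pm\rho'(z)$ and eigenvectors $(1,\pm1)/\sqrt2$. The gradient is $(\rho(z),0)$, and the matrix (10) is
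$$\frac{\rho''(z)}{2^{3/2}}\begin{pmatrix}3&-1\\-1&3\end{pmatrix}.$$
On a neighborhood of $(0,z)$, both modes are therefore active, (10) is invertible without zero entries, and the two eigenvalues are nonzero and form local coordinates. Place all neurons $(a_j,z_j)$ in this neighborhood, with $2m$ distinct eigenvalues.

*Coupling the neurons.* For small $\varepsilon$ there are $2m$ active modes spanning $E_i$. By continuity, $\Gamma$ is invertible and its entries within each neuron are nonzero. Let $c$ and $e$ be modes of different neurons, so that $\Gamma_{ce}=0$ at $\varepsilon=0$. Put $\kappa_c=\langle\nabla f_i,u_c\rangle$. At $\varepsilon=0$, first-order perturbation theory and the product rule give
$$\partial_\varepsilon u_e=\sum_{c'\ne e}\frac{\kappa_{c'}\kappa_e}{\alpha_e-\alpha_{c'}}u_{c'},\qquad D^3(f_i^2/2)[u_c,u_c,u_e]=\kappa_e\alpha_c .$$
The tensor $D^3f_i$ does not couple different neurons. Hence
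$$\partial_\varepsilon\Gamma_{ce}\big|_{\varepsilon=0}=\kappa_e\Big(\alpha_c+\sum_{c'}\frac{\Gamma_{cc'}\kappa_{c'}}{\alpha_e-\alpha_{c'}}\Big),$$
where $c'$ runs over the two modes of the neuron of $c$. The bracket is a rational function of $\alpha_e$ with limit $\alpha_c\ne0$ at infinity, and $\alpha_e$ is a coordinate of the other neuron. So for almost every placement of the neurons, all these derivatives are nonzero. For small $\varepsilon>0$, $\Gamma$ then has no zero entry.

*Coupling the batches.* By the sufficient condition in B.4, a common invariant subspace contains each $E_i$ to which it is not orthogonal. The spaces $E_i$ span $\mathbb R^d$, and all of them contain the $a$-coordinates. A nonzero invariant subspace thus contains one $E_i$, and then all of them. Proposition 4.3 applies.

**Part (b).** Since $b<n$, we can compare two batches that differ in one sample. So $\mathfrak g$ contains the difference of any two per-sample gradient fields.

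Let $w$ be identifiable. Choose inputs $x_1,\dots,x_d$ such that the vectors $u_i=\nabla_wf(w,x_i)$ form a basis and no two are orthogonal. This is possible because each requirement fails only on the zero set of a nonzero analytic function. Consider the group of $2d+1$ samples
$$(0,0),\qquad\big(x_i,\ f(w,x_i)-1\big),\qquad\big(x_i,\ f(w,x_i)\big)\qquad(1\le i\le d).$$
The gradient field of the first sample is zero. Those of the second kind take the value $u_i$ at $w$. Those of the third kind vanish at $w$ and have derivative $u_iu_i^\top$. These matrices have no common nontrivial invariant subspace. By Lemma B.5, the Lie algebra generated by the differences within this group has spanning jets at $w$.

Hence some determinant $\Theta(w,S')$, formed from the jets of $d+d^2$ iterated brackets of differences within a group $S'$, is not identically zero in $S'$. There are countably many such determinants, and each is analytic in $(w,S')$.

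Select $d+1$ disjoint groups $S^0,\dots,S^d$ from the dataset. For each $w$ with $\Theta(w,\cdot)\not\equiv0$, the datasets with $\Theta(w,S^0)=\dots=\Theta(w,S^d)=0$ form a set of codimension at least $d+1$. By (A3), the union of these sets over $w\in\mathbb R^d$ is null. Outside countably many such null sets, Lemma B.4 shows that every identifiable weight is regular. ∎

### B.7 Proof of Theorem 5.2

**Step 1: A chaotic gradient map.** Write $v=(\zeta_0,\zeta_1,\zeta_2,s)\in\mathbb C^3\times\mathbb R=\mathbb R^7$. Let $G:\mathbb C\to\mathbb C$ be smooth, zero near $0$, and equal to $\zeta^2/|\zeta|^2$ near the unit circle. For $s$ near $j\in\{1,\dots,m\}$, put
$$\Psi(v)=js+\sum_{k\in\mathbb Z/3}\langle\zeta_{k+1},G(\zeta_k)\rangle ,$$
using the real inner product. Let $\mathcal C_j$ be the union of the three circles on which $s=j$, one $\zeta_k$ has modulus one, and the other two vanish.

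Near the $k$-th circle, $\nabla\Psi$ sets $s=j$ and acts by
$$(\zeta_k,\zeta_{k+1},\zeta_{k+2})\mapsto\big(DG(\zeta_k)^\top\zeta_{k+1},\ G(\zeta_k),\ 0\big).$$
A second application gives $(0,0,G(G(\zeta_k)))$. So two steps send a neighborhood of $\mathcal C_j$ onto $\mathcal C_j$ and multiply the angle by $4$.

**Step 2: Realization by data.** Differentiating $\tanh\langle v,x\rangle$ in $x$ at $0$ produces all odd monomials in $v$. Hence the span of these functions is $C^2$-dense among smooth functions on any compact subset of $\{s>0\}$. For large $A$, choose $h(v)=\sum_{i\le k}c_i\tanh\langle v,x_i\rangle$ within $A^{-2}$ of $A+\Psi/A$ in $C^2$ near the circles.

Take $R$ copies of each sample $(x_i,\,bc_i/R)$, and add zero inputs so that $n=R^2$. Let $b=n-1$. Up to constants, every minibatch loss is
$$\tfrac12\|w\|^2-\sum_ja_jh(v_j)+O(1/R)$$
in $C^2$ on compact sets. At $\eta=1$ and without the error term, each neuron is updated by $(a,v)\mapsto(h(v),\,a\nabla h(v))$. In the variable $a-A$, this map is $O(1/A)$-close in $C^1$ to $(a-A,v)\mapsto(0,\nabla\Psi(v))$.

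Consider the union of $m$-dimensional tori $\mathcal T=\{a_j=A,\ v_j\in\mathcal C_j\text{ for all }j\}$. Choose $A$ large, then $R$ large, then a short interval $\mathcal I$ around $1$ and a small neighborhood of the dataset. In angular and normal coordinates near $\mathcal T$, every two-step map is then as $C^1$-close as we wish to $(\vartheta,y)\mapsto(4\vartheta,0)$.

All runs started near $\mathcal T$ therefore stay near it. For any stationary law there, the cone argument in Step 2 of B.3 gives $\Lambda(m)>0$. Each two-step Jacobian has $\|\cdot\|_{m+1}\le1/2$ in these coordinates, so $\Lambda(m+1)<0$.

**Step 3: Regularity.** Near $\mathcal T$ we have $a_j\ne0$, $v_j\ne0$, and $v_j\neq\pm v_l$ for $j\ne l$. Such weights are identifiable. Otherwise there would be a nontrivial relation
$$\sum_j\Big(r_j\tanh\langle v_j,x\rangle+\langle e_j,x\rangle\tanh'\langle v_j,x\rangle\Big)\equiv0 .$$
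Extend it meromorphically to $\mathbb C^7$. Among the terms with $(r_j,e_j)\neq0$, choose one with $\|v_j\|$ largest. At a generic point of the hyperplane $\langle v_j,x\rangle=i\pi/2$, all other terms are holomorphic. The double pole forces $\langle e_j,x\rangle=0$ on this hyperplane. The hyperplane misses the origin, so $e_j=0$. The simple pole then forces $r_j=0$, a contradiction.

For $R$ large and almost every dataset, Theorem 5.1(b) now shows that a compact neighborhood of $\mathcal T$ is disjoint from $\Sigma$. Runs started near $\mathcal T$ therefore fall under case 3 of Theorem 4.5. The limit law has finite exponents, with $\chi_1>0$ and $\Lambda(m)>0>\Lambda(m+1)$. By Theorem 4.4, its sample measures have exact dimension $D(\pi)\in(m,m+1)$. ∎
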